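# Optimally Robust Estimation of Identifiable Causal Effects on Markov Equivalence Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

Doubly robust estimators have been proposed for every causal effect identifiable from a causal graph or a partial ancestral graph (PAG). Each survives the misspecification of certain nuisances, but it is not known in general how much robustness is possible. We answer this question for every identifying formula, uniformly over the sizes of the covariate alphabets. Each formula determines an undirected *interaction graph* on its nuisances. If the $i$-th nuisance is fitted with error $\epsilon_i\ge N^{-1/2}$, the minimax error from $N$ samples has order $N^{-1/2}+\sum_{i\sim j}\epsilon_i\epsilon_j$, summed over the edges. A single estimator attains this rate for all error vectors without knowing them. Hence a set of correct nuisances permits consistent estimation exactly when it is a vertex cover, and our estimator is $\sqrt N$-consistent under every such set. We also show that once the independence constraints of the PAG are imposed, a most robust estimator need not exist.

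## 1. Introduction

Learning a causal effect from observational data takes two steps. *Identification* writes the effect $P_{\mathbf x}(\mathbf y)$ as a functional $\Psi(P)$ of the observed distribution. Complete algorithms exist for causal graphs (ID; Shpitser & Pearl, 2006) and for Markov equivalence classes represented by PAGs (IDP; Jaber et al., 2019). *Estimation* then evaluates $\Psi(P)$ from $N$ samples, with the help of fitted conditional distributions called nuisances. Jung, Tian and Bareinboim (2021) constructed a double machine learning estimator, DML-IDP, for every output of IDP. It is $\sqrt N$-consistent when all nuisances converge faster than $N^{-1/4}$, and it stays consistent when certain nuisances are wrong.

These guarantees come with no converse. For concreteness, the effect in their Fig. 2b, with variables ordered $C,X,Y_1,\dots,Y_5$, is

$$\sum_c P(c)P(y_2|c,x,y_1)P(y_5|c,x,y_1,\dots,y_4)\sum_{x'}P(x',y_1|c)P(y_3,y_4|c,x',y_1,y_2).\tag{1}$$

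Their consistency condition reduces to requiring correct conditionals for either $\{X,Y_1,Y_3,Y_4\}$ or $\{C,Y_2,Y_5\}$. Could another estimator need less? If two estimators survive different failures, does a third survive both, and at what rate?

Earlier work answers parts of these questions. Robins & Rotnitzky (2001), Molina et al. (2017), Rotnitzky et al. (2021) and Escanciano & Gazzei (2026) study when doubly or multiply robust *estimating functions* exist. Robust estimators have been built for classes of graphs (Bhattacharya et al., 2022; Guo & Nabi, 2024) and for finite-state nested Markov models (Wei, 2026). Lower bounds against all estimators go back to Robins & Ritov (1997).

The closest work is the structure-agnostic minimax theory of Balakrishnan et al. (2023), whose framework we adopt. Within it, Jin & Syrgkanis (2024; 2025) prove that first-order debiasing is optimal for treatment effects and for broad classes of functionals with two nuisances. General identifying formulas have many nuisances and nested ratios of sums. Only some of their second-order bias terms are unavoidable, and the rest must be removed even when several nuisances are entirely wrong.

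Our contributions are as follows:

1. We attach an interaction graph to every formula and prove that each edge $i\sim j$ forces an error of order $\epsilon_i\epsilon_j$ on every estimator (Thm. 1).
2. We construct one estimator, CAL-IDP, that matches this bound for all nuisance errors at once (Thm. 2). It is $\sqrt N$-consistent under every set of correct nuisances under which any estimator is uniformly consistent.
3. Optimality above refers to the nonparametric model, in which the influence functions of DML-IDP are also derived. We show that no such universal estimator need exist in the submodel defined by the PAG (Thm. 3).

All proofs are in the Appendix.

## 2. Preliminaries

**Notation.** The variables $V_1,\dots,V_n$ are listed in any fixed order, for instance one compatible with the PAG. They take values in a finite set $\mathcal V=\prod_k\mathcal V_k$. Inner products $\langle f,g\rangle$ and norms $\|f\|_r$ refer to the uniform probability measure on $\mathcal V$, and distributions are identified with their densities. Thus a point mass $\delta_v$ has $\|\delta_v\|_1=1$.

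For a function $h$, let $h_{\le i}$ be its average over $V_{i+1},\dots,V_n$, and let $h_{<i}=h_{\le i-1}$. The *nuisances* of $P$ are its conditional densities $p_i=P_{\le i}/P_{<i}$. Those of $Q$ are written $q_i$.

**Model.** If all alphabets are fixed, the empirical plug-in estimator is $\sqrt N$-consistent with no nuisance model at all. Robustness matters when covariates have too many values to tabulate, so we require guarantees that are uniform in their number.

**Assumption 1 (Alphabets).** *The variables indexed by a set $L$ are* large*: their alphabets have arbitrary finite sizes. The others, including $\mathbf X$ and $\mathbf Y$, are* small*: their alphabets are fixed and have at least two values.*

**Assumption 2 (Positivity).** *For a fixed $M>1$, the distribution $P$ and the fitted distribution $\hat P=\prod_i\hat p_i$ belong to $\mathcal P=\{Q:\ 1/M\le q_i\le M\text{ for all }i\}$.*

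The set $\mathcal P$ is convex, because its constraints are linear in $Q$. As usual under sample splitting, $\hat P$ is fitted on separate data and treated as fixed.

**Definition 1 (Formula).** A *formula* is a finite sequence of functions on $\mathcal V$ that starts with $P$. Each later function is obtained from earlier ones by a product, a reciprocal, multiplication by a fixed positive constant, averaging over a variable, or substituting a fixed value for a small variable. In the last function every variable has been averaged or substituted. Its value is $\Psi(P)$.

Every output of ID or IDP is a formula. Indeed, these algorithms use products, ratios and sums of C-factors $Q[\mathbf T]$, and multiplying each $Q[\mathbf T]$ by $\prod_{V_k\in\mathbf T}|\mathcal V_k|$ turns the sums into averages. Any free variable left outside $\mathbf X\cup\mathbf Y$ is averaged, or substituted if it is small.

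Positive constants $c,C$ may change from line to line. They depend only on the formula, the order, $L$, $M$ and the small alphabets. They never depend on $N$ or on the large alphabets.

**Minimax risk.** For $\epsilon\in[0,1]^n$, let

$$\mathfrak M_N(\epsilon)=\sup_{\text{alphabets},\ \hat P\in\mathcal P}\ \ \inf_{\hat\psi}\ \ \sup_{P\in\mathcal P:\ \|p_i-\hat p_i\|_2\le\epsilon_i\ \forall i}\mathbb E\,|\hat\psi-\Psi(P)|.$$

Here $\hat\psi$ is any function of $N$ independent samples from $P$. It may use $\hat P$ and $\epsilon$.

## 3. Interaction Graphs

### 3.1. Definition and lower bound

The *sign extension* of $\mathcal V$ gives each large variable $V_k$ an extra coordinate $\sigma_k\in\{\pm1\}$. A density on $\mathcal V$ is extended by making the signs independent and uniform. For $A\subseteq L$, put $\chi_A=\prod_{k\in A}\sigma_k$.

Let $\emptyset\ne A\subseteq L\cap\{1,\dots,i\}$. An *$A$-hidden score* for $p_i$ is a function $s=a(v_1,\dots,v_i)\chi_A$ that has mean zero under $P$ given the extended predecessors of $V_i$.

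**Definition 2 (Interaction graph).** We write $i\sim j$ if, for some alphabets, some positive density $P$, some $A$, and some $A$-hidden scores $s$ for $p_i$ and $s'$ for $p_j$,

$$D^2\Psi(P)[Ps,Ps']\ne0 .$$

Loops $i\sim i$ are allowed. A *vertex cover* is a set of indices that meets every edge, including every loop.

**Theorem 1 (Lower bound).** *For all $N$ and $\epsilon\in[0,1]^n$, $\ \mathfrak M_N(\epsilon)\ge c\sum_{i\sim j}\epsilon_i\epsilon_j$. If $\Psi$ is not constant and all $\epsilon_i\ge N^{-1/2}$, then also $\mathfrak M_N(\epsilon)\ge cN^{-1/2}$.*

### 3.2. Canonical expressions

The graph is explicit for the two basic expressions of Jung et al. (2021): their CE-1, and the CE-2 of their Corollary 1 with one treatment. Write $\mathrm{pre}_k$ for the values of the predecessors of $V_k$.

**Proposition 1.** *Let $V_n\in\mathbf Y$. The formulas below have no loops. For $i<j$, we have $i\sim j$ exactly when one of $V_1,\dots,V_i$ is large and the stated condition holds.*

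*(a) For $\Psi=\sum_{\mathbf v\setminus(\mathbf x\cup\mathbf y)}\prod_{V_k\notin\mathbf X}P(v_k|\mathrm{pre}_k)$, the condition is $V_i\in\mathbf X$ and $V_j\notin\mathbf X$.*

*(b) For $\Psi=\sum_{\mathbf v\setminus(x\cup\mathbf y)}\prod_{V_k\notin\mathbf S}P(v_k|\mathrm{pre}_k)\sum_x\prod_{V_k\in\mathbf S}P(v_k|\mathrm{pre}_k)$ with $X\in\mathbf S$, the condition is that $V_i$ equals or follows $X$ and exactly one of $V_i,V_j$ lies in $\mathbf S$.*

**Illustration 1.** The effect in Fig. 2a of Jung et al. (2021) has form (a), with large covariates followed by $X_1,Z,X_2,Y$. Its edges are $X_1\sim Z$, $X_1\sim Y$ and $X_2\sim Y$. The minimal vertex covers are $\{X_1,X_2\}$, $\{X_1,Y\}$ and $\{Z,Y\}$. This is exactly their list, so it cannot be improved.

For Eq. (1) with $C$ large, the graph is complete bipartite between $\{X,Y_1,Y_3,Y_4\}$ and $\{Y_2,Y_5\}$. So $P(c)$ is not needed, and the double robustness of Bhattacharya et al. (2022) is the most that this formula allows.

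**Illustration 2.** Consider the napkin formula with a large baseline covariate $C$, in the order $C,W,Z,X,Y$:

$$\Psi=\sum_cP(c)\,\frac{\sum_wP(w|c)P(x,y|c,w,z)}{\sum_wP(w|c)P(x|c,w,z)}.$$

A $\{C\}$-hidden score for the conditional of $W$, or of $X$, moves the numerator and denominator affinely. For generic $P$ it can move both the denominator and the ratio, and the second derivative is then nonzero. So $W$ and $X$ carry loops, and no estimator survives the misspecification of either conditional.

## 4. Estimable Surrogates

To match Thm. 1, we approximate $\Psi$ by functionals that can be estimated without bias. Define the linear maps

$$\Delta_ih=h_{\le i}-h_{<i}\,\hat p_i,\qquad \Pi_ih=(\Delta_ih)\,\hat p_{i+1}\cdots\hat p_n,\qquad R_F=\sum_{j\notin F}\Pi_j .$$

Put $d_i(Q)=\|\Delta_iQ\|_2$. This is a convex function of $Q$. Since $\Delta_iQ=Q_{<i}(q_i-\hat p_i)$, it is within constant factors of $\|q_i-\hat p_i\|_2$ on $\mathcal P$. Let

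$$\mathcal S_F=\{Q\in\mathcal P:\ q_i=\hat p_i\text{ for all }i\in F\}.$$

The interaction graph involves only second derivatives. The next lemma is the key step: it controls derivatives of every order, in a norm under which point masses are bounded.

**Lemma 1 (Derivative bounds).** *Let $F$ be a vertex cover and $Q\in\mathcal S_F$. Let $R'$ be either $R_F$, or $\Pi_i$ for some $i\in F$ whose neighbors all lie in $F$. Then for all $m\ge1$,*

$$\big|D^m\Psi(Q)[R'h_1,R_Fh_2,\dots,R_Fh_m]\big|\le m!\,C^m\prod_{a=1}^m\|h_a\|_1 .$$

**Definition 3 (Plan and surrogate).** A *plan* $\kappa=(F,F^*)$ consists of a vertex cover $F$ and a subset $F^*\subseteq F$. Put $F_i=F\cup\{j:j\sim i\}$. The *surrogate* of $\kappa$ is the rational function

$$\Psi_\kappa(\mu)=\Psi(\hat P+R_F\mu)+\sum_{i\in F^*}D\Psi(\hat P+R_{F_i}\mu)[\Pi_i\mu].$$

The plan trusts the fitted nuisances in $F$ and corrects those in $F^*$ to first order. Its domain and bias bound are

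$$\mathcal C_\kappa=\Big\{Q\in\mathcal P:\ d_j(Q)\le r\ \text{ for all } j\in F\cup\bigcup_{i\in F^*}F_i\Big\},$$

$$\beta_\kappa(Q)=\sum_{i\in F^*}\sum_{j\in F_i}d_i(Q)d_j(Q)+\sum_{i\in F\setminus F^*}d_i(Q),$$

where $r$ is the constant in the next lemma.

**Lemma 2 (Surrogates).** *There is a constant $r\in(0,1]$ such that for every plan:*

*(a) $\Psi_\kappa$ extends holomorphically, with $|\Psi_\kappa|\le C$, to the complex functions within $\|\cdot\|_1$-distance $r$ of $\mathcal C_\kappa$.*

*(b) $|\Psi(Q)-\Psi_\kappa(Q)|\le C\beta_\kappa(Q)$ for all $Q\in\mathcal C_\kappa$.*

**Lemma 3 (Unbiased secants).** *There are constants $\theta\in(0,1)$ and $\lambda\in\mathbb N$ with the following property. Draw $m\ge0$ with probability $(1-\theta)\theta^m$. From any $Q\in\mathcal C_\kappa$ and $\lambda m$ samples of $P$, one can compute a real function $G_\kappa$ on $\mathcal V$ such that, if $P\in\mathcal C_\kappa$,*

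$$\langle\mathbb E\,G_\kappa,P-Q\rangle=\Psi_\kappa(P)-\Psi_\kappa(Q),\qquad\mathbb E\|G_\kappa\|_2^2\le C .$$

The construction combines analytic continuation with U-statistic corrections (Hoeffding, 1948; Robins et al., 2008) and random truncation of a series (Rhee & Glynn, 2015).

## 5. Optimally Robust Estimators

The data need not reveal which plan is accurate, so we do not select one. We instead learn distributions that pass the tests supplied by all plans, and plug them into $\Psi$. An inaccurate plan only adds tests, which does no harm.

A *test* maps $Q\in\mathcal P$ and fresh samples to a function $G$ on $\mathcal V$. Its *advantage* at $Q$ is $\langle\mathbb EG,P-Q\rangle$. We use three kinds:

- For each $j$, the function $G_j=-\Delta_j^*\Delta_jQ/d_j(Q)$, where $\Delta_j^*$ is the adjoint. We set $G_j=0$ if $d_j(Q)=0$.
- For each $j$, the function $G_j'=(G_j(V)-\langle G_j,Q\rangle)\,G_j$, where $V$ is a fresh sample.
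- For each plan, the two functions $\pm G_\kappa$. We set $G_\kappa=0$ if $Q\notin\mathcal C_\kappa$.

**Algorithm 1 (CAL-IDP).**

1. Set $T=\lfloor cN\rfloor$, $\eta=T^{-1/2}$ and $Q_1=\hat P$. Give each test $k$ the weight $W_k=1$.
2. For $t=1,\dots,T$:
   - Run each test $k$ at $Q_t$. Replace all values of absolute size above $1/(8\eta)$ by zero, and call the result $g_k$.
   - Let $Q_{t+1}$ be the $\|\cdot\|_2$-projection onto $\mathcal P$ of $Q_t+\eta\sum_kW_kg_k/\sum_kW_k$.
   - Draw a fresh sample $V$. Multiply each $W_k$ by $1+x_{k,t}$, where $x_{k,t}=\eta\,(g_k(V)-\langle g_k,Q_t\rangle)-\tfrac12\eta^2\|g_k\|_2^2$.
3. Return $\hat\psi_N=\frac1T\sum_{t=1}^T\Psi(Q_t)$. If $T=0$ or the samples run out, return $\Psi(\hat P)$.

The idea of updating a model until it passes tests comes from targeted learning (van der Laan & Rubin, 2006), regularity lemmas (Trevisan et al., 2009) and multicalibration (Hébert-Johnson et al., 2018; Kim et al., 2022). The two updates are online gradient descent (Zinkevich, 2003) and the Prod rule (Cesa-Bianchi et al., 2007).

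**Lemma 4 (Calibration).** *Suppose a test satisfies $\mathbb E\|G\|_2^2\le C$ at every $Q\in\mathcal P$, and let $\alpha_t$ be its advantage at $Q_t$. Then $\mathbb E\big(\frac1T\sum_t\alpha_t\big)^+\le C\eta$, whatever the other tests do.*

**Theorem 2 (Optimality of CAL-IDP).** *For every formula, all alphabets, all $N$ and all $P,\hat P\in\mathcal P$,*

$$\mathbb E\,|\hat\psi_N-\Psi(P)|\le C\Big(N^{-1/2}+\sum_{i\sim j}\|\hat p_i-p_i\|_2\,\|\hat p_j-p_j\|_2\Big).$$

*Consequently, for nonconstant $\Psi$ and all $\epsilon\in[N^{-1/2},1]^n$,*

$$\mathfrak M_N(\epsilon)\asymp N^{-1/2}+\sum_{i\sim j}\epsilon_i\epsilon_j .$$

**Corollary 1 (Robustness dichotomy).** *Suppose the nuisances indexed by $F$ are correct and the others are arbitrary.*

1. *If $F$ is a vertex cover, CAL-IDP has error at most $CN^{-1/2}$, without being told $F$.*
2. *Otherwise every estimator has worst-case error at least $c$ for every $N$, even if it is told $F$.*

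An edge cannot meet three disjoint sets. So if any one of three disjoint groups of nuisances suffices, the graph has no edges and no nuisance is needed at all. All multiple robustness of an identifying formula is therefore generated by pairs.

By Lemma 4, further tests affect only the constants. This has two consequences:

- **Several fits.** With a fixed number of candidate fits per nuisance, as in Han & Wang (2013), pool the tests of all combinations. Thm. 2 then holds with the error of the best candidate for each nuisance.
- **Unknown interaction graph.** Pool the plans of all graphs on $\{1,\dots,n\}$, and use the zero test when a surrogate has a pole at $Q$. The constants $r,\theta,\lambda$ produced by the proofs do not depend on the graph, so it need not be computed.

## 6. Robustness under the Constraints of the PAG

Thm. 2 applies in particular to distributions compatible with the PAG. On that submodel several formulas may identify the same effect, and one might hope to combine their robustness. This is impossible in general.

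Consider the PAG of the graph with edges $I\to X$, $Z\to X$, $X\to W$, $W\to Y$ and $Z\to Y$. The edge $X\to W$ is visible, and $P_x(y)$ is identified from the PAG by adjusting for $Z$. Order the variables $I,Z,X,W,Y$. Let $Z$ and $W$ be large and the others binary.

**Theorem 3 (No most robust estimator on the submodel).** *Restrict $P\in\mathcal P$ to be Markov with respect to this graph. One estimator is uniformly $\sqrt N$-consistent when the conditional of $X$ is correct. Another is uniformly $\sqrt N$-consistent when the conditional of $W$ is correct. If it is known only that one of the two is correct, every estimator has worst-case error at least $c$ for every $N$.*

## 7. Conclusions

We determined the minimax rate of every identifying formula as a function of its individual nuisance errors (Thms. 1 and 2). The tolerable misspecifications are described by the vertex covers of one graph, and one estimator tolerates all of them at the parametric rate. Robustness can always be combined within a formula, but not always across formulas (Thm. 3).

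These results are statistical. CAL-IDP works with full probability tables, and we make no claim about its running time. Efficient implementations and a general procedure for computing the interaction graph remain open.

# Appendix: Proofs

**Invariance.** To *lift* is to replace a large alphabet $\mathcal V_k$ by $\mathcal V_k\times K$, with existing functions constant in the new coordinate. Every operation in Def. 1 commutes with lifting and with permuting the values of a large variable. Hence both transformations preserve $\Psi$ and its derivatives, when applied to the base point and all arguments. They also preserve norms, membership in $\mathcal P$ and conditional independences.

**Projections.** For $Q$ of mean one, define

$$\Pi_i^Qh=(h_{\le i}-h_{<i}q_i)\,q_{i+1}\cdots q_n=Q\,\big(h_{\le i}/Q_{\le i}-h_{<i}/Q_{<i}\big),$$

so that $\Pi_i=\Pi_i^{\hat P}$. Telescoping, and averaging out the variables from last to first, give

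$$\sum_i\Pi_i^Qh=h-\langle h,1\rangle Q,\qquad\langle\Pi_i^Qh,1\rangle=0,\qquad\Delta_k\Pi_ih=\mathbf 1\{k=i\}\,\Delta_ih.\tag{2}$$

Let $A\neq\emptyset$ and let $f$ be a function on $\mathcal V$. Then $\Pi_i^P(f\chi_A)$ is zero if $A\not\subseteq\{1,\dots,i\}$. Otherwise it equals $Ps$ for an $A$-hidden score $s$ for $p_i$. Every such score arises in this way, because $\Pi_i^P(Ps)=Ps$.

**Lemma S.1 (Regularity).** *Let $\mathcal U$ be the set of complex functions within a sufficiently small constant sup-distance of $\mathcal P$. On $\mathcal U$, every function in the formula and every $q_i$ is holomorphic in $Q$ and has modulus in $[1/C,C]$. Moreover,*

$$|D\Psi(Q)[h]|\le C\|h\|_2,\qquad|D^2\Psi(Q)[h,h']|\le C\|h\|_2\|h'\|_2.$$

*Proof.* Use induction along the formula. On $\mathcal P$, each function takes values in some interval $[1/C,C]$. Near such functions each operation is holomorphic and Lipschitz in sup norm. This gives the first claim, and the same argument applies to $q_i$.

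Each function $f$ also satisfies $\|Df[h]\|_2\le C\|h\|_2$ and $\|D^2f[h,h']\|_1\le C\|h\|_2\|h'\|_2$. For products and reciprocals this follows from the chain rule and Cauchy–Schwarz. Averaging and substitution are linear maps of bounded norm on $L^1$ and $L^2$. ∎

## A.1. Proofs for Sec. 3

**Lemma S.2 (Hiding signs).** *Let $P_1,P_2$ be densities on the sign extension with the same marginal on $\mathcal V$. For every $N$ there is a lift on which every estimator has error at least $|\Psi(P_1)-\Psi(P_2)|/4$ under some relabeling of $P_1$ or $P_2$. These relabelings fix every function lifted from $\mathcal V$.*

*Proof.* Give each large variable a further uniform label $\ell_k\in\{1,\dots,u\}$. Replace $\sigma_k$ by $\sigma_k\zeta_k(\ell_k)$, where the $\zeta_k(\ell)$ are independent uniform signs drawn once.

With probability at least $1-nN^2/u$, no label of any variable repeats in the sample. Given such labels, the observed signs are uniform and independent of everything else. The sample then has the same law under both mixtures.

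For large $u$, the two mixtures are therefore within total variation $1/2$. So the errors of any estimator under them sum to at least $|\Psi(P_1)-\Psi(P_2)|/2$. ∎

**Proof of Theorem 1.** Fix an edge $i\sim j$ with $i\le j$. Its witness has the form $D^2\Psi(P)[\Pi_i^P(f\chi_A),\Pi_j^P(f'\chi_A)]\ne0$. This expression is rational in $P$, so it is nonzero on a dense set of densities. We may therefore choose a witness $\hat P$ whose nuisances lie strictly between $1/M$ and $M$. Call its scores $s=a\chi_A$ and $s'=a'\chi_A$.

If $i<j$, put $P_{t,u}=\hat P(1+ts)(1+us')$. This changes only nuisances $i$ and $j$, by $O(t)$ and $O(u)$. Its marginal on $\mathcal V$ is $\bar P_{t,u}=\hat P(1+tu\,aa')$. Since $j\notin A$, the function $aa'$ has mean zero given the predecessors of $V_j$. So $\bar P_{t,u}$ changes only nuisance $j$, by $O(tu)$.

If $i=j$, put $P_{t,u}=\hat P(1+ts+us')$. Its marginal is $\bar P_{t,u}=\hat P$.

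In both cases $g(t,u)=\Psi(P_{t,u})-\Psi(\bar P_{t,u})$ satisfies

$$\partial_t\partial_ug(0,0)=D^2\Psi(\hat P)[\hat Ps,\hat Ps']\ne0 .$$

For $i<j$ this holds because the terms $D\Psi(\hat P)[\hat Paa']$ cancel.

Take $t=c_0\epsilon_i$ and $u=c_0\epsilon_j$, with $c_0$ a small constant. Then

$$|g(t,u)-g(t,0)-g(0,u)+g(0,0)|\ge c\,\epsilon_i\epsilon_j.$$

So $|g|\ge c\,\epsilon_i\epsilon_j/4$ at one of these four points. The two densities at that point lie in $\mathcal P$ and satisfy the error constraints. Lemma S.2 gives $\mathfrak M_N(\epsilon)\ge c\,\epsilon_i\epsilon_j$. Taking the best of at most $n^2$ edges proves the first claim.

If $\Psi$ is not constant, rationality gives an interior $\hat P\in\mathcal P$ and a mean-zero $h$ with $D\Psi(\hat P)[h]\ne0$. Compare $\hat P$ with $\hat P+c_0N^{-1/2}h$. Both satisfy the error constraints, and their $N$-fold products have Kullback–Leibler divergence $O(c_0^2)$. Their values of $\Psi$ differ by at least $cN^{-1/2}$. Le Cam's two-point bound gives the second claim. ∎

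**Proof of Proposition 1.** Each nuisance occurs at most once, so $\Psi$ is affine in it and there are no loops. A hidden score for $p_i$ exists only if one of $V_1,\dots,V_i$ is large. For $i<j$, the chain rule gives

$$D^2\Psi(P)[Ps,Ps']=\partial_t\partial_u\Psi\big(P(1+ts)(1+us')\big)\big|_{0}-\partial_t\Psi\big(P(1+t\,aa')\big)\big|_0,$$

and the last perturbation changes only $p_j$.

Let $J=\mathbf 1\{\mathbf Y=\mathbf y\}$, and let $\mathbb E_*$ be expectation under the product of the conditionals in the formula. In (a), the display equals $-\mathbb E_*[Jaa']$ if $V_i\in\mathbf X$ and $V_j\notin\mathbf X$, and it is zero otherwise.

In (b), it equals $\mathbb E_*[J\,a'^{(j)}(a^{(i)}-a^{(j)})]$. Here the superscript $(k)$ sets $X$ to its summed copy $X'$ if $V_k\in\mathbf S$, and to $x$ otherwise. This vanishes unless the stated condition holds.

Conversely, take $A=\{k\}$ for any large $k\le i$. Let $V_1,\dots,V_{n-1}$ be independent and uniform. Let $V_n$ be uniform if $j=n$, and otherwise let $P(y_n|\cdot)$ be a nonconstant function of $V_j$. Then $b=\mathbb E[J|V_{\le j}]-\mathbb E[J|V_{<j}]$ is not identically zero. Let $a_0$ be the centered indicator of one value of $V_i$, which vanishes nowhere. The following choices give a nonzero value:

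- In (a), take $a=a_0$ and $a'=b$. The value is $-a_0(x_i)\,\mathbb E[b^2]$.
- In (b) with $V_i=X$, take $a=\mathbf 1\{X\ne x\}-P(X\ne x)$ and $a'=b$. The value is $P(X\ne x)\,\mathbb E[b^2]$.
- In (b) with $V_i$ after $X$, take $a=\mathbf 1\{X\ne x\}a_0$ and $a'=a_0b$. The value is $\pm P(X\ne x)\,\mathbb E[a_0^2b^2]$. ∎

## A.2. Proofs for Sec. 4

Call points $v^1,\dots,v^m$ *separated* if they differ pairwise in every large coordinate. For $S\subseteq\{1,\dots,m\}$, put

$$\omega_S(w)=\prod_{k\in L}\Big(1+|\mathcal V_k|\sum_{a\in S}\mathbf 1\{w_k=v^a_k\}\Big).$$

Note that $|\Pi_i^Q\delta_{v^a}|\le C\omega_{\{a\}}$ for $Q\in\mathcal U$.

**Lemma S.3 (Separated points).** *If the points are separated, $Q\in\mathcal U$ and $|h_a|\le\omega_{\{a\}}$ for all $a$, then $|D^m\Psi(Q)[h_1,\dots,h_m]|\le m!\,C^m$.*

*Proof.* Separation gives $\omega_S\omega_{S'}=\omega_{S\cup S'}$ for disjoint $S,S'$. For a function $f$ in the formula, write $f^S=D^{|S|}f(Q)[h_a:a\in S]$. We show by induction along the formula that

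$$|f^S|\le|S|!\,C_f^{|S|+1}\,\omega_S .$$

This is clear for $f=Q$. Each operation preserves it:

- For a product, $(fg)^S=\sum_{S'\subseteq S}f^{S'}g^{S\setminus S'}$, and $\sum_{S'}|S'|!\,|S\setminus S'|!=(|S|+1)!\le2^{|S|}|S|!$.
- For a reciprocal and $S\neq\emptyset$, $(1/f)^S=\sum(-1)^lf^{-l-1}f^{S_1}\cdots f^{S_l}$. The sum runs over ordered partitions of $S$ into nonempty blocks, and $\sum|S_1|!\cdots|S_l|!=2^{|S|-1}|S|!$.
- Averaging over a large variable replaces its factor in $\omega_S$, which is at least one, by $1+|S|\le2^{|S|}$.
- Constants and operations on small variables do not affect $\omega_S$.

The last function is constant on $\mathcal V$. Averaging its bound over $\mathcal V$ proves the lemma. ∎

**Lemma S.4 (Non-edges).** *If $i\not\sim j$ and $Q\in\mathcal U$ has mean one, then*

$$|D^2\Psi(Q)[\Pi_i^Qh,\Pi_j^Qh']|\le C\|h\|_1\|h'\|_1.$$

*Proof.* By bilinearity it suffices to treat $h=\delta_v$ and $h'=\delta_{v'}$. Let $H$ be the same bilinear form on the sign extension. Consider the point mass at $v$ with all signs $+1$, and the point mass at $v'$ with all signs $-1$. They equal $\sum_A\delta_v\chi_A$ and $\sum_A(-1)^{|A|}\delta_{v'}\chi_A$. The two points are separated, so Lemma S.3 gives

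$$\Big|\sum_{A,A'\subseteq L}(-1)^{|A'|}H(\delta_v\chi_A,\delta_{v'}\chi_{A'})\Big|\le C.$$

Flipping one sign in both arguments preserves $H$, so the terms with $A\ne A'$ vanish. The terms with $A=A'\ne\emptyset$ vanish for positive $Q$ because $i\not\sim j$. Being rational in $Q$, they also vanish for complex $Q$ of mean one. The only term left is $H(\delta_v,\delta_{v'})$. ∎

**Proof of Lemma 1.** Let $B(h_1,\dots,h_m)$ be the form to be bounded. Put $z_1=R'h_1$ and $z_e=R_Fh_e$ for $e\ge2$.

*Step 1: two arguments at a time.* We claim that for $a\ne b$,

$$|B|\le C_m\|h_a\|_1\|h_b\|_1\prod_{e\ne a,b}\|h_e\|_\infty,\tag{3}$$

where $C_m$ does not depend on the large alphabets.

Normalize the sup norms in (3) to one, and let $Q_t=Q+\sum_{e\ne a,b}t_ez_e$. For complex $|t_e|\le c/m$, this function lies in $\mathcal U$ and has mean one. The value $B$ is the coefficient of $\prod_et_e$ in

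$$D^2\Psi(Q_t)[z_a,z_b]=\sum_{k,k'}D^2\Psi(Q_t)[\Pi_k^{Q_t}z_a,\Pi_{k'}^{Q_t}z_b].$$

Let $k\in F$, and assume $k\ne i$ if $R'=\Pi_i$. By (2), $\Delta_k$ annihilates $Q_t$ and every $z_e$. So the $k$-th nuisance of $Q_t$ is $\hat p_k$, and $\Pi_k^{Q_t}z_e=0$. By the hypotheses on $F$ and $i$, every remaining pair $(k,k')$ is a non-edge, except possibly $(i,i)$ when $R'=\Pi_i$.

For that pair, the same reasoning gives $\Pi_i^{Q_t}z_e=0$ for $e\ge2$ whenever $t_1$ is zero or absent. The $(i,i)$ term therefore vanishes if $1\in\{a,b\}$, and is divisible by $t_1^2$ otherwise. In neither case does it contribute to $B$. Lemma S.4 and Cauchy's estimate now give (3).

*Step 2: labels are irrelevant.* Lift every large variable by a label in $\{1,\dots,m\}$. Let $h_1,\dots,h_m$ be arbitrary functions on the lifted space, and let $\tau$ permute the labels of one variable. We claim that applying $\tau$ to a single argument $h_a$ leaves $B$ unchanged.

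Lift that variable once more, into $u$ copies. Let $\tau_\ell$ act as $\tau$ on copy $\ell$ and as the identity elsewhere. Let $h_{a,\ell}$ be $h_a$ times the indicator of copy $\ell$. Then

$$h_a=\sum_\ell h_{a,\ell},\qquad\tau h_a=\sum_\ell\tau_\ell h_{a,\ell}.$$

Since $\tau_\ell$ fixes $Q$ and $\hat P$, invariance gives

$$B\big(\tau_\ell h_{a,\ell};\,(h_e)_{e\ne a}\big)=B\big(h_{a,\ell};\,(\tau_\ell^{-1}h_e)_{e\ne a}\big).$$

Both $\|h_{a,\ell}\|_1$ and $\|\tau_\ell^{-1}h_e-h_e\|_1$ are $O(1/u)$, while all sup norms are bounded independently of $u$. Replace each $\tau_\ell^{-1}h_e$ by $h_e$, one at a time. By (3), the right side changes by $O(u^{-2})$. Summing over $\ell$ and letting $u\to\infty$ proves the claim.

*Step 3: separation.* By multilinearity it suffices to bound $B(\delta_{v^1},\dots,\delta_{v^m})$. The lift of $\delta_{v^a}$ is an average of point masses that differ only in their labels. By Step 2, we may replace it by the one whose labels all equal $a$. The resulting $m$ points are separated, so Lemma S.3 gives the bound $m!\,C^m$. ∎

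**Proof of Lemma 2.** Let $Q\in\mathcal C_\kappa$. Let $E$ be $F$, or $F_i$ for some $i\in F^*$. Define $Q^E\in\mathcal S_E$ by replacing $q_j$ with $\hat p_j$ for all $j\in E$. Telescoping gives

$$\|Q-Q^E\|_2\le C\sum_{j\in E}d_j(Q).$$

By (2), $\hat P+R_EQ^E=Q^E$, and hence

$$\hat P+R_E\mu=Q^E+R_E(\mu-Q^E).$$

(a) By Lemma 1, the term of $\Psi_\kappa$ involving $R_E$ has a Taylor series at $\mu=Q^E$ that converges, and is bounded by $C$, on an $\|\cdot\|_1$-ball of constant radius. For small $r$, the ball of half that radius contains every $\mu$ within distance $r$ of $Q$. These local extensions agree on overlaps, because they extend the same rational function.

(b) Expand $\Psi(Q)$ at $Q^F$ using Lemma S.1, and expand $\Psi(\hat P+R_FQ)$ at $Q^F$ using the series in (a). Since $Q-\hat P-R_FQ=\sum_{i\in F}\Pi_iQ$, subtraction gives

$$\Psi(Q)-\Psi(\hat P+R_FQ)=\sum_{i\in F}D\Psi(Q^F)[\Pi_iQ]+O\Big(\sum_{i\in F}d_i(Q)^2\Big).$$

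The remainder is $O(\beta_\kappa(Q))$, and a term with $i\notin F^*$ is $O(d_i(Q))$.

For $i\in F^*$, move the base point from $Q^F$ to $Q^{F_i}$ using Lemma S.1. Then move it to $\hat P+R_{F_i}Q$ using the series in (a). Each move costs $O\big(d_i(Q)\sum_{j\in F_i}d_j(Q)\big)$. ∎

**Proof of Lemma 3.** Assume $P\in\mathcal C_\kappa$, so that the segment $[Q,P]$ lies in this convex set. For $w\in\mathcal V$, put

$$g_w(\mu)=\int_0^1D\Psi_\kappa(Q+s(\mu-Q))[\delta_w]\,ds .$$

By Lemma 2(a) and Cauchy's estimate, $g_w$ is holomorphic and bounded by $C$ within $\|\cdot\|_1$-distance $r/2$ of the segment. The inner product of $w\mapsto g_w(P)$ with $P-Q$ is $\Psi_\kappa(P)-\Psi_\kappa(Q)$. It therefore suffices to estimate each $g_w(P)$ without bias and with bounded second moment.

Let $\gamma$ be the conformal map from the unit disc onto the complex $r/16$-neighborhood of $[0,1]$, with $\gamma(0)=0$ and $\gamma'(0)>0$. By symmetry its coefficients are real, and $\gamma(\theta)=1$ for some $\theta\in(0,1)$.

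For $\|\mu-P\|_1\le r/8$, the point $Q+\gamma(z)(\mu-Q)$ stays within $5r/16$ of the segment. Thus

$$g_w\big(Q+\gamma(z)(\mu-Q)\big)=\sum_{m\ge0}b_m(\mu)z^m,\qquad|b_m(\mu)|\le C.$$

Each $b_m$ is a polynomial of degree at most $m$. It is determined by the derivatives of $\Psi_\kappa$ at $Q$, without reference to $P$. Also $g_w(P)=\sum_mb_m(P)\theta^m$.

Given $\ell=\lambda m$ samples $V^1,\dots,V^\ell$ and any center $\mu_0$, put

$$U_m=\sum_{j=0}^m\frac1{j!}\binom\ell j^{-1}\sum_{|S|=j}D^jb_m(\mu_0)\big[\delta_{V^a}-\mu_0:\ a\in S\big].$$

Its derivative in $\mu_0$ telescopes to zero. We may therefore compute it with $\mu_0=Q$ and analyze it with $\mu_0=P$. With the latter center, terms with different $S$ are orthogonal, and those with $S\ne\emptyset$ have mean zero. Hence $\mathbb EU_m=b_m(P)$.

Since $\|\delta_{V^a}-P\|_1\le2$, Cauchy's estimate bounds the $j$-th derivative by $C(16j/r)^j\le Cj!\,(16e/r)^j$. Also $\binom\ell j\ge\lambda^j$. For $\lambda\ge2(16e/r)^2$ this gives

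$$\mathbb EU_m^2\le C\sum_j(16e/r)^{2j}\lambda^{-j}\le2C .$$

Set $G_\kappa(w)=U_m/(1-\theta)$, using the same $m$ and the same samples for every $w$. ∎

## A.3. Proofs for Sec. 5

**Proof of Lemma 4.** Truncation ensures $|x_{k,t}|\le1/2$, so the weights stay positive. Condition on the past and on the functions $g_k$ of round $t$. Let $w_k=W_k/\sum_lW_l$ and

$$y=\sum_kw_k\Big(\eta\langle g_k,P-Q_t\rangle-\tfrac12\eta^2\|g_k\|_2^2\Big).$$

Projection onto $\mathcal P$ does not increase the distance to $P$. Together with convexity of the squared norm, this gives

$$\tfrac12\|Q_{t+1}-P\|_2^2\le\tfrac12\|Q_t-P\|_2^2-y .$$

The weight update multiplies $\sum_kW_k$ by a factor with conditional mean $1+y\le e^y$. Therefore

$$\Big(\sum_kW_k\Big)\exp\Big(\tfrac12\|Q_t-P\|_2^2\Big)$$

is a supermartingale. The number of tests is constant, so every final weight satisfies $\mathbb EW_k\le C$.

Now let $k$ be the test in the statement, and write $x_t=x_{k,t}$. All densities are bounded, so $\mathbb Ex_t^2\le C\eta^2$. Truncation changes $G$ by at most $8\eta G^2$ pointwise, so

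$$\mathbb E[x_t\mid\text{past}]\ge\eta\alpha_t-C\eta^2.$$

Using $x\le\log(1+x)+x^2$ for $|x|\le1/2$, we obtain

$$\eta\sum_t\alpha_t\le\log W_k+\sum_tx_t^2+\sum_t\big(\mathbb E[x_t\mid\text{past}]-x_t\big)+C\eta^2T .$$

Recall that $\eta^2T=1$. The third term is a martingale with second moment at most $C$. So each term on the right has a positive part with expectation at most $C$. Divide by $\eta T$. ∎

**Proof of Theorem 2.** Write $d_j=d_j(P)$ and $\tau^2=\max_{i\sim j}d_id_j$, with $\tau=0$ if there are no edges. It suffices to bound the error by $C(\eta+\tau^2)$. Since $\Psi$ is bounded on $\mathcal P$, we may assume $T\ge1$ and $\tau\le r/2$.

The tests may share their samples, so a round uses at most $\lambda m+2$ of them. For small $c$, Chebyshev's inequality shows that the samples run out with probability at most $C/N$. We may therefore analyze the algorithm on an infinite sample. Write $\overline{\mathbb E}$ for expectation combined with averaging over $Q=Q_1,\dots,Q_T$.

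*Step 1: the iterates stay about as close to the fits as $P$ is.* Put $a_j(Q)=(d_j(Q)-d_j)^+$. By Cauchy–Schwarz, $G_j$ has advantage at least $d_j(Q)-d_j$. The advantage of $G_j'$ is the square of that of $G_j$, so it is at least $a_j(Q)^2$. Both tests have bounded second moments. Lemma 4 gives

$$\overline{\mathbb E}\,d_j(Q)\le d_j+C\eta,\qquad\overline{\mathbb E}\,a_j(Q)^2\le C\eta.\tag{4}$$

Moreover,

$$d_i(Q)d_j(Q)\le d_i\,d_j(Q)+d_j\,d_i(Q)+a_i(Q)a_j(Q).$$

Hence, for every plan,

$$\overline{\mathbb E}\,\beta_\kappa(Q)\le2\beta_\kappa(P)+C\eta.\tag{5}$$

*Step 2: one plan is accurate.* The set $F=\{i:d_i\le\tau\}$ is a vertex cover. Let $F^*$ consist of those $i\in F$ whose neighbors $j$ all have $d_j\le r/2$, and put $\kappa=(F,F^*)$. Every index $j$ constrained in $\mathcal C_\kappa$ then has $d_j\le r/2$. In particular, $P\in\mathcal C_\kappa$.

For $i\in F^*$ and $j\in F_i$ we have $d_id_j\le\tau^2$. For $i\in F\setminus F^*$ we have $d_i\le2\tau^2/r$. Thus $\beta_\kappa(P)\le C\tau^2$.

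*Step 3: conclusion.* Let $\alpha(Q)$ be the advantage of $G_\kappa$. For every $Q\in\mathcal P$,

$$|\Psi(P)-\Psi(Q)-\alpha(Q)|\le C\Big(\beta_\kappa(P)+\beta_\kappa(Q)+\sum_ja_j(Q)^2\Big).\tag{6}$$

If $Q\in\mathcal C_\kappa$, this follows from Lemmas 2(b) and 3. Otherwise $\alpha(Q)=0$ and some $a_j(Q)\ge r/2$, so it follows from boundedness of $\Psi$.

Lemma 4, applied to both $G_\kappa$ and $-G_\kappa$, gives $\mathbb E\big|\frac1T\sum_t\alpha(Q_t)\big|\le C\eta$. Averaging (6) over $t$ and using (4) and (5) yields

$$\mathbb E|\hat\psi_N-\Psi(P)|\le C(\eta+\tau^2).$$

The two-sided rate follows with Thm. 1. ∎

**Proof of Corollary 1.** If $F$ is a vertex cover, every product in Thm. 2 vanishes. Otherwise apply Thm. 1 with $\epsilon_i=0$ on $F$ and $\epsilon_i=1$ elsewhere. ∎

## A.4. Proof for Sec. 6

**Proof of Theorem 3.** By the factorization of the graph, both

$$\frac{\mathbf 1\{X=x,Y=y\}}{P(x|I,Z)}\qquad\text{and}\qquad\mathbf 1\{Y=y\}\frac{P(W|x)}{P(W|X)}$$

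are bounded and have mean $P_x(y)$. Their sample means are the two required estimators.

For the lower bound, let $X,Y\in\{\pm1\}$, and let $Z$ and $W$ consist only of their signs. Take $\hat P$ uniform and $\alpha=1-1/M$. Consider the densities

$$P_1=(1+\alpha x\sigma_W)(1+\alpha\sigma_Wy),\qquad P_2=(1+\alpha\sigma_Zx)(1+\alpha\sigma_Zy).$$

Both lie in $\mathcal P$ and are Markov with respect to the graph. The fitted conditional of $X$ is correct under $P_1$, and that of $W$ is correct under $P_2$. Averaging out the signs gives $1+\alpha^2xy$ in both cases.

The effect $P_x(y)$ equals $(1+\alpha^2xy)/2$ under $P_1$ and $1/2$ under $P_2$. Lemma S.2, applied to the adjustment formula, gives an error of at least $\alpha^2/8$ for every $N$. ∎
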